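# Capacity Approximations for Insertion Channels beyond Small Insertion Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two channels over an alphabet of size $q$. With probability $\alpha$, each symbol is followed by a random symbol (the simple insertion channel) or replaced by two random symbols (the Gallager insertion channel). For $q=2$ and small $\alpha$, Tegin and Duman stated expansions of both capacities with remainder $O(\alpha^{3/2-\epsilon})$. We prove that the capacity of the simple channel is $\log q-h(\alpha)+\Gamma_q\alpha(1-\alpha)+O(\alpha^2(1-\alpha)^2/q^3)$, uniformly over all $q\ge2$ and $\alpha\in(0,1)$, with $\Gamma_q$ explicit. One formula thus covers rare insertions, frequent insertions and large alphabets. For the Gallager channel, we obtain an expansion with remainder $O(\alpha^2/q^2)$ when $\alpha\log q\le1$, and explicit bounds for all parameters. As $\alpha\to1$, we express its capacity through a two-state hidden Markov source, up to a factor that tends to one uniformly in $q$. For fixed $q$, this capacity is asymptotic to $(q-1)(1-\alpha)^2/(4\ln2)$. In the binary case, our results reduce both earlier remainders to $O(\alpha^2)$ and correct both linear coefficients.

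## I. Introduction

Inserted symbols, which arise for instance in DNA storage, destroy the alignment between the transmitted and received sequences. Dobrushin [2] expressed the capacity of such channels as a limit of maximal mutual informations, but this limit has resisted evaluation; see the survey [3]. Achievable rates for random insertions are given in [4]–[6], and numerical bounds based on side information in [7].

Sharper statements are available in limiting regimes. The deletion channel is treated for large alphabets in [8] and for small deletion probabilities in [9], [10]. Low-noise results for duplications and for deletions with substitutions appear in [11] and [12]. Recent work includes close numerical bounds for the deletion channel [13], exact results for certain sticky channels [14], and the list-decoding capacity for adversarial insertions [15].

The closest work is that of Tegin and Duman [1]. For the binary simple ($c=1$) and Gallager ($c=2$) channels, they state
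$$C_c(\alpha)=1+\alpha\log\alpha+G_c\alpha+O(\alpha^{3/2-\epsilon}),\tag{1}$$
with $G_1\approx0.4901$ and $G_2\approx-0.5865$. They leave nonbinary alphabets for future work.

To state our results, let $\beta=1-\alpha$, $p=1/q$, and
$$\Gamma_q=(1-p)^2\sum_{l\ge1}l\,p^{l-1}\log l .$$
For the simple channel, for all $q\ge 2$ and $\alpha\in(0,1)$, we prove
$$C_1(\alpha,q)=\log q-h(\alpha)+\Gamma_q\alpha\beta+O(\alpha^2\beta^2/q^3).\tag{2}$$
This gives the linear term at both endpoints. Since $\Gamma_q=2/q+(3\log3-4)/q^2+O(q^{-3})$, it also gives the terms of orders $1/q$ and $1/q^2$ at every $\alpha$.

For the Gallager channel, we prove
$$C_2(\alpha,q)=\beta\log q-h(\alpha)+\Gamma_q\alpha+O(\alpha^2/q^2)\qquad\text{if }\alpha\log q\le1,\tag{3}$$
together with explicit bounds that give the term of order $1/q$ at every fixed $\alpha$. We also determine the asymptotics as $\alpha\to1$, uniformly in $q$. For fixed $q$, they read
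$$C_2(\alpha,q)\sim\frac{(q-1)(1-\alpha)^2}{4\ln2}.\tag{4}$$

For $q=2$, (2) and (3) give (1) with remainder $O(\alpha^2)$, but with
$$G_1=\Gamma_2-\log e\approx-0.1542,\qquad G_2=\Gamma_2-\log(2e)\approx-1.1542 .$$
The constants of [1] therefore need correction. In the calculation of $H(K|X^n,Y)$ in [1], the mean contribution of a run is used as that of a bit, whereas a uniform input has about $n/2$ runs. Halving that term changes $0.4901$ into $-0.1542$. The same normalization explains most, though not all, of the difference in $G_2$. As a check, in either model an isolated insertion into a uniform binary input has exactly $l$ possible locations with probability $l2^{-l-1}$. Its mean ambiguity is therefore $\Gamma_2\approx1.2885$ bits.

Following [10] and [1], we weigh the gain in ambiguity from a nonuniform input against the loss in output entropy. In place of their run decomposition, we use the two extreme alignments of the input with the output, which makes the estimates uniform in $\alpha$ and $q$. Union bounds over pairs of error patterns were used in [9], and alignment counts are studied for deletions in [16]. The proof of (4) is separate and uses inputs with long runs.

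Section II defines the models, and Section III develops the tools common to both. Sections IV and V treat the simple and Gallager channels, and Section VI concludes.

*Notation:* Logarithms are to base two, $h$ is the binary entropy function, and $U$ denotes a uniform law. Constants implied by $O(\cdot)$ are absolute, except in (1). The symbol $o(1)$ refers to $n\to\infty$ with $\alpha,q$ fixed.

## II. Preliminaries

The alphabet is $\mathbb Z_q$, and $0<\alpha<1$. The insertion pattern $A^n$ is i.i.d. Bernoulli($\alpha$) and independent of the input $X^n$. The output $Y=Y(X^n)$ is a concatenation of $n$ blocks. If $A_i=0$, block $i$ is $X_i$. If $A_i=1$, it depends on the model.

**1) Simple Insertion Channel:** Block $i$ is $X_i$ followed by an independent uniform symbol.

**2) Gallager Insertion Channel:** Block $i$ consists of two independent uniform symbols. In this model, we call an input symbol with $A_i=0$ a *survivor*.

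**Theorem 1** (Dobrushin [2]; see [3, Sec. 2]). *For either channel, let $I_n=\max_{P_{X^n}}I(X^n;Y)$. The capacity is $C=\lim_n I_n/n$, and $C\ge(I_n-\log(n+1))/n$ for every $n$.*

The inequality comes from sending independent inputs of length $n$ and revealing the length of each output, as in [5], [7].

For a random word $V$, define its redundancy by
$$\mathcal D(V)=\mathbb E|V|\log q-H\big(V\,\big|\,|V|\big)\ge0 .$$
This is the divergence from the uniform law, conditioned on the length. For independent words, conditioning on both lengths shows that
$$\mathcal D(VV')\le\mathcal D(V)+\mathcal D(V').\tag{5}$$
We write $\delta=\mathcal D(Y)/n$. An i.i.d. uniform input has $\delta=0$.

## III. Decomposing the Rate: Ambiguity and Redundancy

Put $R_1=\log q-h(\alpha)$ and $R_2=\beta\log q-h(\alpha)$. For a fixed word $x$, let $g(x)=H(A_1\mid Y(x))$.

**Lemma 2.** *For channel $c\in\{1,2\}$ and any input law,*
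$$\frac1nI(X^n;Y)=R_c+\frac1n\sum_{i=1}^n\mathbb E\,g(X_i^n)-\delta+\frac{H(|Y|)}n .\tag{6}$$
*In particular, $0\le C_c-R_c\le1$.*

*Proof.* We have $H(Y)=H(|Y|)+(1+\alpha)n\log q-n\delta$ and
$$H(Y|X^n)=nh(\alpha)+c\alpha n\log q-H(A^n|X^n,Y).$$
Knowing $A^{i-1}$ locates the start of block $i$. Given the input, the earlier blocks are independent of the later ones. Hence $H(A_i|A^{i-1},X^n,Y)=\mathbb E\,g(X_i^n)$, and the chain rule gives (6). The last claim follows from $0\le g\le1$ and $H(|Y|)\le\log(n+1)$, with a uniform input for the lower bound. ∎

### A. Control of Input Statistics by $\delta$

For $f:\mathbb Z_q^m\to[0,B]$, let $\bar f$ be its uniform mean. Summing over all complete windows, put
$$\langle f\rangle=\frac1n\,\mathbb E\sum_if(X_i^{i+m-1}),\qquad\langle f\rangle_Y=\frac1n\,\mathbb E\sum_jf(Y_j^{j+m-1}).$$

**Lemma 3.** *For both channels and any input law,*
$$\beta^m\langle f\rangle\le\langle f\rangle_Y\le(1+\alpha)\bar f+3\sqrt{Bm\bar f\delta}+Bm\delta .\tag{7}$$
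*For the simple channel, we also have*
$$\alpha^m\langle f\rangle=O(\bar f+Bm\delta).\tag{8}$$

*Proof.* An input window is copied without insertions with probability $\beta^m$, and distinct windows are copied to distinct positions. This gives the first inequality.

Let $P_{\ell,j}$ be the law of $Y_j^{j+m-1}$ given $|Y|=\ell$. The windows split into $m$ classes of disjoint windows. Subadditivity of entropy within each class gives
$$\sum_{\ell,j}P(|Y|=\ell)\,D(P_{\ell,j}\|U)\le mn\delta .$$
Recall that $\sum_v(\sqrt{P(v)}-\sqrt{U(v)})^2\le D(P\|U)$. Apply the triangle inequality in $L^2$, giving the triple $(\ell,j,v)$ the weight $P(|Y|=\ell)f(v)/n$. This yields
$$\sqrt{\langle f\rangle_Y}\le\sqrt{(1+\alpha)\bar f}+\sqrt{Bm\delta},$$
and (7) follows.

In the simple channel, with probability $\alpha^m$ an input window appears in alternate positions of an output window of length $2m$. The second inequality of (7), applied to $f(y_1,y_3,\dots,y_{2m-1})$, gives (8). ∎

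### B. Extreme Patterns

For a pattern $a\in\{0,1\}^m$, let $S_i(a)=a_1+\dots+a_i$, and call $S_m(a)$ its weight. Let $M(a)$ be the set of pairs $(i,i+S_{i-1}(a))$. Here $i$ ranges over $1,\dots,m$ for the simple channel, and over the indices with $a_i=0$ for the Gallager channel. We call $a$ *consistent* with $(x,y)$ if $x_i=y_j$ for all $(i,j)\in M(a)$.

Given the input and the output, $A^n$ is uniform on the consistent patterns of length $n$ and weight $|y|-n$. Replacing a prefix by a consistent pattern of the same length and weight preserves consistency. We call this operation a *swap*.

Let $\mu=\min(\alpha,\beta)$ for the simple channel and $\mu=\alpha$ for the Gallager channel, and put $\varepsilon=\mu p$. The local analysis uses the following assumption, where $\varepsilon_0$ is a sufficiently small absolute constant.

**Assumption S.** $\varepsilon\le\varepsilon_0$ and, for the Gallager channel, $\alpha\log q\le1$.

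We choose a window length $w$ and a set $\mathcal G\subseteq\{0,1\}^w$ as follows.

- For the simple channel with $q\ge16$, take $w=\lceil20\log(1/\varepsilon)/\log q\rceil$ and $\mathcal G=\{0,1\}^w$.
- In all other cases, Assumption S makes $\mu$ as small as we wish. Take $w=\lceil20\log(1/\varepsilon)\rceil$. Let $\mathcal G$ contain the patterns in which the letter of probability $\mu$ occurs at most $w/100$ times. Then $|\mathcal G|\le2^{w/10}$ and $P(A^w\notin\mathcal G)\le2^w\mu^{w/100}\le2^{-w}$.

In both cases,
$$\gamma:=P(A^w\notin\mathcal G)\le\varepsilon^{20},\quad p^w\le\varepsilon^{20},\quad w=O(\log(1/\varepsilon)),\quad \mu w=O(1).\tag{9}$$
We take $n\ge2w$, so that $Y^{2w}$ is defined.

**Lemma 4.** *Fix the input, and suppose $A^w\in\mathcal G$. Among the consistent patterns in $\mathcal G$, there are $a^+$ and $a^-$ with pointwise largest and smallest partial sums. Let $\tau$ be the first $i\ge1$ with $S_i(a^+)=S_i(a^-)$, and let $k$ be this common value. Set $\tau=\infty$ if there is no such $i$. If $\tau<\infty$, then, given $Y$ and $A^w\in\mathcal G$, the prefix $A^\tau$ is uniform on the consistent patterns of length $\tau$ and weight $k$.*

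*Proof.* The difference of two partial-sum paths changes by at most one per step. Thus each step of their maximum, or minimum, is a step of one of them. Consistency is a condition on individual steps, and membership in $\mathcal G$ depends only on the weight. The consistent patterns in $\mathcal G$ are therefore closed under maxima and minima, so $a^\pm$ exist. All these patterns have $S_\tau=k$. Swaps show that all consistent prefixes of length $\tau$ and weight $k$ have equally many admissible completions. ∎

If $2\le\tau<\infty$, the length-$\tau$ prefix of $a^+$ begins with 1 and ends with 0, while that of $a^-$ begins with 0 and ends with 1. Hence $1\le k\le\tau-1$.

**Lemma 5.** *Let the input be i.i.d. uniform and let $m\le w$. If $F\subseteq\{1,\dots,m\}\times\{1,\dots,2m\}$ is a forest when viewed as a bipartite graph, then*
$$P\big(X_i=Y_j\text{ for all }(i,j)\in F\,\big|\,A^m=a\big)\le q^{|M(a)|-|F|}.$$
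*For any two patterns $b,b'$, the union $M(b)\cup M(b')$ is a forest.*

*Proof.* Given $A^m=a$, the pair $(X^m,Y^{2m})$ is uniform on the solutions of the equations in $M(a)$. Its density with respect to $U$ is thus at most $q^{|M(a)|}$. Under $U$, the equations of a forest hold with probability $q^{-|F|}$.

On a cycle of $M(b)\cup M(b')$, the two matchings would be distinct increasing bijections between the same two sets, which is impossible. ∎

We record two elementary facts. First, the bounds $\binom mk\le m^4\binom{m-4}{k-2}$ and $\sum z_k^3\le(\sum z_k)^3$ for $z_k\ge0$ give
$$\sum_{k=2}^{m-2}\binom mk^3u^kv^{m-k}\le m^{12}u^2v^2\big(u^{1/3}+v^{1/3}\big)^{3(m-4)}\qquad(u,v>0).\tag{10}$$
Second, for $m\ge2$ the numbers $d_m=m\log m-2(m-1)\log(m-1)+(m-2)\log(m-2)$, with $0\log0=0$, satisfy
$$0<d_m\le d_2=2,\qquad\sum_{m=2}^\ell d_m=\ell\,h(1/\ell),\qquad\sum_{m\ge2}d_mp^{m-1}=\Gamma_q .\tag{11}$$

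## IV. Capacity of the Simple Insertion Channel

**Theorem 6.** *There is an absolute constant $K$ such that, for all $q\ge2$ and $\alpha\in(0,1)$,*
$$\big|C_1(\alpha,q)-\log q+h(\alpha)-\Gamma_q\alpha\beta\big|\le K\alpha^2\beta^2/q^3 .$$

Note that $\varepsilon^3\le\mu^2p^3\le4\alpha^2\beta^2p^3$. If $\varepsilon>\varepsilon_0$, the theorem follows from Lemma 2 and $\Gamma_q\le\Gamma_2$ by taking $K$ large. We therefore work under Assumption S throughout this section.

### A. Calculation of $g(x)$

Let $\mathcal I_m$ and $\mathcal J_m$ be the sets of patterns of length $m$ with weights $1$ and $m-1$, respectively. For a set $\mathcal F$ of patterns of length $m$, let $E(\mathcal F)$ be the event that $A^m\in\mathcal F$ and every member of $\mathcal F$ is consistent. Define
$$\psi=\sum_{m=2}^w\frac{d_m}m\mathbf 1_{E(\mathcal I_m)}+\sum_{m=3}^w\frac{d_m}m\mathbf 1_{E(\mathcal J_m)},\qquad\varphi(x)=\mathbb E[\psi\mid X^n=x].$$
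Let $\mathcal B$ be the event that $A^w\in\mathcal G$ and either $\tau=\infty$ or $2\le k\le\tau-2$. Put
$$r(x)=h(\gamma)+2w\gamma+2\,\mathbb E[\min(\tau,w)\mathbf 1_{\mathcal B}\mid X^n=x].\tag{12}$$
Both $\varphi$ and $r$ depend only on the first $2w$ symbols of $x$, and not on $n$.

**Lemma 7.** *For every word $x$ of length at least $2w$, we have $|g(x)-\varphi(x)|\le r(x)$.*

*Proof.* Revealing whether $A^w\in\mathcal G$ changes $H(A_1|Y)$ by at most $h(\gamma)$. Given this information and $Y$, we compare the entropy of $A_1$ with the mean of $\psi$. If $A^w\notin\mathcal G$, they differ by at most $2w$.

Suppose $A^w\in\mathcal G$. Each of $\mathcal I_m$ and $\mathcal J_m$ contains two patterns whose partial sums differ at all times $1,\dots,m-1$. By swapping, either of the corresponding events implies $\tau\ge m$. Hence the difference on $\mathcal B$ is at most $2\min(\tau,w)$. In the three remaining cases, it is zero.

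1. **$\tau=1$.** Then $A_1$ is determined and $\psi=0$.

2. **$\tau=\ell\ge2$ and $k=1$.** The extreme prefixes are $10^{\ell-1}$ and $0^{\ell-1}1$. The union of their matchings contains $M(a)$ for every $a\in\mathcal I_\ell$. By Lemma 4, $A^\ell$ is uniform on $\mathcal I_\ell$, so the entropy is $h(1/\ell)$. For $m\le\ell$, the event $E(\mathcal I_m)$ has conditional probability $m/\ell$, and no $E(\mathcal J_m)$ with $m\ge3$ occurs. By (11), the mean of $\psi$ is also $h(1/\ell)$.

3. **$\tau=\ell\ge3$ and $k=\ell-1$.** The matchings of $1^{\ell-1}0$ and $01^{\ell-1}$ cover those of all patterns in $\mathcal J_\ell$. The previous argument applies with the letters exchanged, since $\mathcal J_2=\mathcal I_2$. ∎

### B. Calculation of the Uniform Means

Let $\chi_m$ be the indicator that a word of length $m$ is constant, so that $\bar\chi_m=p^{m-1}$.

**Lemma 8.** *We have*
$$\varphi(x)=2\alpha\beta p+\sum_{m=3}^wd_m\Big[\alpha\beta^{m-1}p\,\chi_{m-1}(x_2^m)+\beta(\alpha p)^{m-1}\Big].\tag{13}$$
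*Moreover, $\bar\varphi=\Gamma_q\alpha\beta+O(\mu^2p^3)$ and $\bar r=O(\mu^2p^3)$.*

*Proof.* All patterns of $\mathcal I_m$ are consistent exactly when $x_2=\dots=x_m$ and $Y_2,\dots,Y_{m+1}$ equal this symbol. For such an input, each of the $m$ patterns produces this output with probability $p$. All patterns of $\mathcal J_m$ are consistent exactly when $Y^{2m-1}=x_1x_2x_2x_3x_3\cdots x_mx_m$. Each of them produces this output with probability $p^{m-1}$. This proves (13), and hence
$$\bar\varphi=\alpha\beta\Big[2p+\sum_{m=3}^wd_mp^{m-1}(\alpha^{m-2}+\beta^{m-2})\Big].$$
The last factor equals one for $m=3$, and lies in $[1-2m\alpha\beta,1]$ for $m\ge4$. Now (9) and (11) give the estimate of $\bar\varphi$.

For $\bar r$, take a uniform input. If $\tau=m\ge2$, the matchings of the extreme prefixes share only $(1,1)$, so their union has $2m-1$ edges. We sum the bound of Lemma 5 over the true prefix and the two extreme prefixes:
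$$P(A^w\in\mathcal G,\ \tau=m,\ S_m(A)=k)\le\binom mk^3\alpha^k\beta^{m-k}p^{m-1}.$$
Let $\rho=p(\alpha^{1/3}+\beta^{1/3})^3$. If $q\ge16$, then $\rho\le4p\le1/4$. Otherwise $\mu$ is small and $\rho\le3/4$. By (10), finite values of $\tau$ contribute at most
$$2\alpha^2\beta^2p^3\sum_{m\ge4}m^{13}\rho^{m-4}=O(\mu^2p^3)$$
to $\bar r$. Lemma 5 also gives $P(A^w\in\mathcal G,\tau=\infty)\le|\mathcal G|^2q^{1-w}\le\varepsilon^9$. The remaining terms of $\bar r$ are therefore $O(\varepsilon^3)$. ∎

### C. Achievability

**Lemma 9** (Achievability). *An i.i.d. uniform input achieves the rate $R_1+\Gamma_q\alpha\beta-O(\mu^2p^3)$.*

*Proof.* Here $\delta=0$. By Lemma 7, all but $2w$ of the terms $\mathbb E\,g(X_i^n)$ in (6) are at least $\bar\varphi-\bar r$. Apply Lemma 8. ∎

### D. Converse

**Lemma 10** (Converse). *Uniformly over input laws,*
$$\tfrac1nI(X^n;Y)\le R_1+\Gamma_q\alpha\beta+O(\mu^2p^3)+o(1).$$

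*Proof.* Guess $A_1=0$ exactly when $Y_2=x_2$. The error probability is $\alpha p$, so Fano's inequality gives $g\le h(\alpha p)$. We also have $g\le h(\mu)$. Hence $g\le\eta:=h(\sqrt\varepsilon)$.

Since $\varphi\ge0$, Lemma 7 gives $g\le\varphi+f$ with $f=\min(r,\eta)$. Use (7) if $\alpha\le1/2$, and (8) otherwise. Because $(1-\mu)^{-2w}=O(1)$ by (9), we get
$$\langle f\rangle=O(\bar r+\eta w\delta).\tag{14}$$
By (13),
$$\frac1n\sum_i\mathbb E\,g(X_i^n)\le\bar\varphi+\sum_{m=3}^wd_m\Delta_m+\langle f\rangle+o(1),\tag{15}$$
where $\Delta_m=\alpha\beta^{m-1}p\,(\langle\chi_{m-1}\rangle-p^{m-2})$.

For $m=3$, counting equal neighbours in the output gives $\langle\chi_2\rangle_Y=\beta\langle\chi_2\rangle+2\alpha p+o(1)$. Comparison with the upper bound in (7) yields
$$\Delta_3\le\alpha\beta p\,\big(5\sqrt{p\delta}+2\delta\big)+o(1).$$
For $m\ge4$ and $\alpha\le1/2$, (7) and $1+\alpha-\beta^{m-1}\le m\alpha$ give
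$$\Delta_m\le\alpha p\,\big(m\alpha p^{m-2}+3\sqrt{mp^{m-2}\delta}+m\delta\big).$$
For $m\ge4$ and $\alpha>1/2$, (8) and $(\beta/\alpha)^{m-1}\le4\beta^2$ give
$$\Delta_m\le O\big(\beta^2p\,(p^{m-2}+m\delta)\big).$$
Substituting these bounds into (15) and (6), we obtain an absolute constant $K'$ with
$$\tfrac1nI(X^n;Y)\le R_1+\bar\varphi+K'\big[\mu^2p^3+\mu p^{3/2}\sqrt\delta+(\varepsilon w^2+\eta w)\delta\big]-\delta+o(1).$$
By (9), $K'(\varepsilon w^2+\eta w)\le1/2$ when $\varepsilon_0$ is small. Finally, $K'\mu p^{3/2}\sqrt\delta-\delta/2\le K'^2\mu^2p^3/2$ for all $\delta\ge0$. Lemma 8 completes the proof. ∎

Lemmas 9 and 10 prove Theorem 6.

## V. Capacity of the Gallager Insertion Channel

**Theorem 11.** *Let $q\ge2$ and $\alpha\in(0,1)$.*

*(a) If $\alpha\log q\le1$, then $|C_2-R_2-\Gamma_q\alpha|\le K\alpha^2/q^2$, where $K$ is absolute.*

*(b) For all such $q$ and $\alpha$, with $\sigma=\beta+\alpha p$ and $t=\alpha p^2/\sigma$,*
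$$-2\alpha t\le C_2-R_2-2\alpha/q\le t\log(e\sigma/t).$$

For frequent insertions, let $Z_1,Z_2,\dots$ be the output of the channel on the infinite all-zero input. This is a hidden Markov process whose two states record whether a block is starting. Define
$$\Psi=\Psi(\alpha,q)=(1+\alpha)\Big(\log q-\lim_{N\to\infty}\frac{H(Z^N)}N\Big).$$

**Theorem 12.** *There is an absolute constant $K$ such that, for all $q\ge2$ and $\alpha\in[1/2,1)$,*
$$\big(1-K\beta^{1/5}\log(1/\beta)\big)\Psi\le C_2\le\Psi .$$
*If $q\beta\le1$, then $\Psi=\dfrac{(q-1)\beta^2}{4\ln2}\,(1+O(q\beta))$.*

### A. Calculation of $g(x)$

We adapt the definitions of Section IV-A. For $m\ge3$, let $\mathcal J_m=\{01^{m-1},1^{m-1}0\}$, and give $\mathbf 1_{E(\mathcal J_m)}$ the coefficient $1$ in $\psi$. Add to $\mathcal B$ the event that $A^w\in\mathcal G$, $k=\tau-1\ge2$, and at least three patterns of length $\tau$ and weight $k$ are consistent. Define $\varphi$ and $r$ as before.

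**Lemma 13.** *Under Assumption S, $|g-\varphi|\le r$ for words of length at least $2w$, and*
$$\varphi(x)=2\beta p\sum_{m=2}^w\alpha^{m-1}+\sum_{m=3}^wd_m\,\alpha\beta^{m-1}p^2\chi_{m-2}(x_2^{m-1}).\tag{16}$$
*Moreover, $\bar\varphi=\Gamma_q\alpha+O(\alpha^2p^2)$ and $\bar r=O(\alpha^2p^2)$.*

*Proof.* Only case 3 in the proof of Lemma 7 changes. Outside $\mathcal B$, the prefix $A^\ell$ is now uniform on the two patterns of $\mathcal J_\ell$. The entropy is one, and $E(\mathcal J_\ell)$ occurs. The event $E(\mathcal I_2)$, or $E(\mathcal J_m)$ with $m<\ell$, would produce a third consistent pattern by a swap. The events $E(\mathcal I_m)$ with $m\ge3$ require two zeros. Thus $\psi=1$, as needed.

We have $P(E(\mathcal I_2))=2\alpha\beta p$ and $P(E(\mathcal J_m))=2\beta\alpha^{m-1}p$, since in each case one random symbol is prescribed. For $m\ge3$, all patterns of $\mathcal I_m$ are consistent exactly when $Y_j=x_j$ for $j<m$ and $Y_{j+1}=x_j$ for $2\le j\le m$. This requires $x_2=\dots=x_{m-1}$ and prescribes both random symbols. Hence (16) holds, and by (9) and (11),
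$$\bar\varphi=2\alpha p(1-\alpha^{w-1})+\alpha\sum_{m=3}^wd_m(\beta p)^{m-1}=\Gamma_q\alpha+O(\alpha^2p^2).$$

For $\bar r$, we apply Lemma 5 to the three parts of $\mathcal B$.

1. If $\tau=m$ and $2\le k\le m-2$, the extreme prefixes have disjoint matchings of size $m-k$. The probability is at most $\binom mk^3\alpha^k(\beta p)^{m-k}$. Since $\alpha$ is small, $(\alpha^{1/3}+p^{1/3})^3\le3/4$. By (10), the total contribution is $O(\alpha^2p^2)$.

2. If $\tau=m\ge3$, $k=m-1$ and three patterns are consistent, their matchings are three disjoint edges. The probability is at most $m^2\alpha^{m-1}p^2$, and the total contribution is again $O(\alpha^2p^2)$.

3. If $\tau=\infty$, then $M(a^+)$ and $M(a^-)$ are disjoint, $|M(a^-)|\ge|M(A^w)|$, and $|M(a^+)|\ge0.99w$. The probability is at most $|\mathcal G|^2q^{-0.99w}\le\varepsilon^9$.

Together with (9), these bounds give $\bar r=O(\alpha^2p^2)$. ∎

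**Lemma 14.** *For all $\alpha$ and $q$, uniformly over words $x$ of length $n$,*
$$2\alpha p-2\alpha t-o(1)\le g(x)\le2\alpha p+t\log(e\sigma/t)+o(1).$$

*Proof.* Let $m$ be the first index in $[2,n/2]$ with $Y_{2m-1}=x_m$. Consider the event that $m$ exists, $Y_1=x_1$, and $A^m\in\{01^{m-1},1^{m-1}0\}$. Given $Y$ and this event, a swap shows that $A_1$ is uniform. Thus $g(x)$ is at least the probability of the event, which is
$$\sum_{2\le m\le n/2}2\beta\alpha^{m-1}p(1-p)^{m-2}=\frac{2\alpha\beta p}\sigma-o(1)=2\alpha p-2\alpha t-o(1).$$

For the upper bound, perform rounds $i=2,\dots,\lfloor n/2\rfloor$. In round $i$, test $Y_{2i-2}=x_i$ (the even test) and then $Y_{2i-1}=x_i$ (the odd test). Stop at the first success.

By induction, reaching round $i$ forces $A_2=\dots=A_{i-1}=1$, so block $i$ starts at position $2i-2+A_1$. Given all previous failures, the even and odd tests therefore succeed with probabilities $\sigma$ and $p$ if $A_1=0$. They succeed with probabilities $p$ and $\sigma$ if $A_1=1$, independently of $Y_1$. Some test succeeds with probability $1-o(1)$, and
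$$P(\text{odd stop}\mid A_1=0)\le\frac{(1-\sigma)p}{\sigma}\le\frac{\alpha p}\beta,\qquad P(\text{even stop}\mid A_1=1)\le\frac p\sigma .$$

We bound $g(x)$ by conditioning only on the type of stop and on whether $Y_1=x_1$.

- If $Y_1\ne x_1$, then $A_1=1$.
- The event $\{Y_1=x_1,\text{ odd stop}\}$ has probability at most $2\alpha p$, and contributes at most that much.
- The event $\{Y_1=x_1,\text{ even stop}\}$ has probability $v\le\sigma$, and its intersection with $\{A_1=1\}$ has probability $u\le t\le\sigma$. It contributes $v\,h(u/v)\le u\log(e\sigma/u)\le t\log(e\sigma/t)$. ∎

### B. Achievability and Converse for Theorem 11

For part (b), insert Lemma 14 into (6). Use a uniform input for the lower bound, and $\delta\ge0$ for the upper bound.

In part (a), the case $\varepsilon>\varepsilon_0$ follows from Lemma 2, so we may use Assumption S. A uniform input achieves $R_2+\bar\varphi-\bar r$, which is sufficient by Lemma 13.

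For the converse, guessing $A_1=0$ exactly when $Y_1=x_1$ gives $g\le h(\alpha p)\le\eta$. Hence (14) and (15) hold, where now, by (16) and (7),
$$\Delta_m=\alpha\beta^{m-1}p^2\big(\langle\chi_{m-2}\rangle-p^{m-3}\big)\le\alpha p^2\big(m\alpha p^{m-3}+3\sqrt{mp^{m-3}\delta}+m\delta\big).$$
It follows that
$$\tfrac1nI(X^n;Y)\le R_2+\bar\varphi+O\big(\varepsilon^2+\varepsilon\sqrt\delta+(\varepsilon w^2+\eta w)\delta\big)-\delta+o(1).$$
Maximizing over $\delta$ as in Lemma 10 gives $C_2\le R_2+\Gamma_q\alpha+O(\varepsilon^2)$. ∎

### C. Calculation of $\Psi$

From now on, $\beta\le1/2$ and $\lambda=q\beta$. The word $Y(0^n)$ is a prefix of $Z$ whose length differs from $(1+\alpha)n$ by $O(\sqrt n)$ in mean. Its entropy therefore differs from $H(Z^{\lfloor(1+\alpha)n\rfloor})$ by $o(n)$. By (5) and Fekete's lemma, the limit defining $\Psi$ exists and
$$\Psi=\lim_n\frac{\mathcal D(Y(0^n))}n=\inf_n\frac{\mathcal D(Y(0^n))}n .\tag{17}$$

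**Lemma 15.** *For an absolute constant $c_0>0$, we have $\Psi\ge c_0\beta\min(\lambda,1)$. If $\lambda\le1$, then $\Psi=(q-1)\beta^2(1+O(\lambda))/(4\ln2)$.*

*Proof.* We use Blackwell's filter representation of the entropy rate [18]. Let $\pi_j$ be the probability that a block starts at position $j$, given $Z^{j-1}$. The conditional density of $Z_j$ with respect to $U$ is
$$f_j(z)=1+\beta\pi_j(q\mathbf 1_{z=0}-1)\ge\alpha .$$
Bayes' rule gives $\pi_{j+1}=1-\alpha\pi_j/f_j(Z_j)$, with $\pi_1=1$. Hence $\mathbb E[\pi_{j+1}|Z^{j-1}]=1-\alpha\pi_j$ and
$$\operatorname{Var}(\pi_{j+1}|Z^{j-1})=\alpha^2\pi_j^2\,\mathbb E_U\frac{(f_j-1)^2}{f_j}\le q\beta^2 .$$
It follows that $\mathbb E\pi_j\to1/(1+\alpha)$ and $\operatorname{Var}\pi_j\le q\beta^2/(1-\alpha^2)\le\lambda$.

Let $\kappa(u)=D((1-u)U+u\mathbf 1_0\,\|\,U)$, where $\mathbf 1_0$ is the point mass at zero. The chain rule gives
$$\Psi=(1+\alpha)\lim_N\frac1N\sum_{j\le N}\mathbb E\,\kappa(\beta\pi_j).\tag{18}$$
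The function $\kappa$ is convex and increasing. With the Hellinger bound used in Lemma 3, this gives
$$\Psi\ge\kappa(\beta/2)\ge\big(\sqrt{p+\beta/4}-\sqrt p\big)^2\ge c_0\beta\min(\lambda,1).$$
For $qu\le1$, Taylor expansion gives $\kappa(u)=(q-1)u^2(1+O(qu))/(2\ln2)$. Substituting this and $\mathbb E\pi_j^2=1/4+O(\lambda)$, valid for large $j$, into (18) proves the second claim. ∎

### D. Achievability and Converse for Theorem 12

The output length is independent of the input, so
$$I(X^n;Y)=\sum_xP(X^n=x)\,\mathcal D(Y(x))-\mathcal D(Y).\tag{19}$$
We use inputs that are constant on segments of length $L$. The segments must be long enough to keep the first term near $n\Psi$, and short enough to keep the second term small. Let $V_L$ be the output on $L$ copies of a single uniform symbol.

**Lemma 16.** *We have $\mathcal D(V_L)\le(L\beta)^2\log q$. If $L\beta\ge1$, we also have $\mathcal D(V_L)=O(q^2\beta^4L^2)$.*

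*Proof.* Let $\nu\sim\mathrm{Bin}(L,\beta)$ count the survivors. Given the pattern, the entropy of $V_L$ is $(|V_L|-(\nu-1)_+)\log q$. Since $(\nu-1)_+\le\binom\nu2$, the first bound follows.

For the second, condition on $\nu$, which fixes the length. Let $J,J'$ be independent copies of the set of output positions of the survivors. The density $f$ of $V_L$ with respect to $U$ is the average of $q^\nu\mathbf 1\{v_j=b\text{ for all }j\in J\}$ over $J$ and a uniform symbol $b$. Therefore
$$\mathbb E_Uf^2=\mathbb E\,q^{(|J\cap J'|-1)_+}\le1+\sum_{l\ge2}q^l\,\mathbb E\binom{|J\cap J'|}l .$$

Fix a set $T$ of $l\le\nu$ output positions. From a pattern with $T\subseteq J$, delete the $l$ zeros that produce these positions. This map is injective, because knowledge of $T$ lets us restore the zeros from left to right. Hence
$$P(T\subseteq J)\le\binom{L-l}{\nu-l}\Big/\binom L\nu\le(\nu/L)^l ,$$
and so $\mathbb E\binom{|J\cap J'|}l\le(\nu^2/L)^l/l!$.

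With $z=q\nu^2/L$, we obtain $\mathbb E_Uf^2\le e^z-z\le e^{z^2}$. By Jensen's inequality, the divergence given $\nu$ is at most $\log\mathbb E_Uf^2\le z^2\log e$. Finally, $\mathbb E\nu^4=O((L\beta)^4)$ when $L\beta\ge1$. ∎

**Lemma 17** (Achievability). *For every integer $1\le L\le\beta^{-3}$,*
$$C_2\ge\Psi-O\big(\beta L^{-2/3}\log(q/\beta)\big)-\mathcal D(V_L)/L .$$

*Proof.* Take $n=L\lceil L^{-1/3}/\beta\rceil$, so that $L^{2/3}\le n\beta\le2L^{2/3}$. Divide the input into segments of length $L$, and fill each with copies of an independent uniform symbol. By (5), $\mathcal D(Y)\le(n/L)\mathcal D(V_L)$.

Fix such an input $x$. Put $\iota(j)=\min(n,\lceil j/(1+\alpha)\rceil)$ and $Y'_j=Y_j-x_{\iota(j)}$ in $\mathbb Z_q$. This is a bijection on words of each length, so $\mathcal D(Y')=\mathcal D(Y(x))$. Setting the survivor positions of $Y'$ to zero produces a word $Y^0$ distributed as $Y(0^n)$.

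Write $S_i=S_i(A)$. The survivor $i$ can make $Y'$ and $Y^0$ differ only if $\iota(i+S_{i-1})$ and $i$ lie in different segments. This last event is independent of $A_i$. With $W=\max_{i\le n}|S_i-\alpha i|$, we have $|\iota(i+S_{i-1})-i|\le W+2$. The event thus holds for at most $2(W+2)$ indices in each segment.

Doob's inequality gives $\mathbb EW\le2\sqrt{n\beta}$. The expected number of differences between $Y'$ and $Y^0$ is therefore at most
$$\beta\cdot\frac nL\cdot2\big(2\sqrt{n\beta}+2\big)=O(1).$$
Describing their number, positions and values shows that $H(Y'|Y^0)=O(\log(nq))$. By (17),
$$\mathcal D(Y(x))\ge\mathcal D(Y(0^n))-O(\log(nq))\ge n\Psi-O(\log(nq)).$$
Now apply (19) and the inequality of Theorem 1, using $1/n\le\beta L^{-2/3}$ and $n\le2\beta^{-3}$. ∎

The converse rests on the extremality of constant inputs. An analogous entropy minimization for supersequences was studied in [17].

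**Lemma 18** (Converse). *For every $x\in\mathbb Z_q^n$, we have $\mathcal D(Y(x))\le\mathcal D(Y(0^n))$. Consequently, $C_2\le\Psi$.*

*Proof.* Given its length, $Y(x)$ is a mixture of product laws indexed by the pattern. In each product, every coordinate is uniform or a point mass. Fix $j$, and move all point masses in coordinate $j$ to zero. The joint law of the pattern and the other coordinates is unchanged.

Given the other coordinates, the law of coordinate $j$ changes from $(1-u)U+uQ$ to $(1-u)U+u\mathbf 1_0$, for some $u\in[0,1]$ and some law $Q$. The first law is a mixture of translates of the second. By concavity, the change cannot increase the entropy.

Treating every $j$ in turn transforms $Y(x)$ into $Y(0^n)$, which proves the first claim. The second follows from (17) and (19). ∎

*Proof of Theorem 12.* By Lemmas 15 and 18, only the lower bound remains. Enlarging $K$, we may assume $\beta\le1/8$.

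If $\lambda\le\beta^{1/5}$, take $L=\lceil\beta^{-4/5}/\lambda\rceil$. Then $\beta^{-1}\le L\le\beta^{-3}$ and $q\le1/\beta$. Since $\lambda\ge\beta$, we also have $L^{-2/3}\le\beta^{8/15}\lambda^{2/3}\le\beta^{1/5}\lambda$. Lemma 17 and the second bound of Lemma 16 give
$$\Psi-C_2=O\big(\lambda\beta^{6/5}\log(1/\beta)\big).$$
This suffices, because $\Psi\ge c_0\lambda\beta$.

If $\lambda>\beta^{1/5}$, take $L=\lceil\beta^{-3/5}\rceil$. Lemma 17 and the first bound of Lemma 16 give
$$\Psi-C_2=O\big(\beta^{7/5}\log(q/\beta)\big).$$
For $q\le\beta^{-2}$, compare this with $\Psi\ge c_0\beta^{6/5}$. For $q>\beta^{-2}$, compare it with
$$\Psi\ge C_2\ge R_2\ge\beta\log(q\beta/e)\ge\tfrac14\beta\log q .$$
In both cases, $\Psi-C_2=O(\beta^{1/5}\log(1/\beta))\,\Psi$. ∎

## VI. Conclusions

The approximation for the simple insertion channel is governed by the parameter $\alpha(1-\alpha)/q$, and uniform inputs attain it within the stated remainder. For the Gallager channel, uniform inputs serve the same purpose when insertions are rare, or when $q$ grows with $\alpha$ fixed. As $\alpha\to1$, inputs with long runs attain the capacity up to a factor tending to one, for every alphabet size.

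We have not evaluated the absolute constants $K$. For a small fixed alphabet, Theorems 6, 11(a) and 12 are therefore statements about the endpoints, and only Theorem 11(b) gives numerical bounds at intermediate $\alpha$. A version of Theorem 6 with a small explicit constant would be useful for the quaternary alphabet of DNA storage.
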